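# The Cost of Verifying Random Binary Neural Networks Using Branch-and-Cut: A Radius–Size Law and a Separation from Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the cost of verifying a Binary Neural Network (BNN) with continuous inputs grows with the radius $\varepsilon$ of an $\|\cdot\|_\infty$ attack. We consider branch-and-cut on the standard big-$M$ encoding, with general disjunctions, disjunctive cuts with arbitrary coefficients, and unlimited reasoning about the binary variables.

Our main application concerns networks of fixed depth and odd width $n$, with random $\pm1$ hidden weights, zero biases and any readout with margin of order $n$. With high probability, every branch-and-cut tree with polynomially many cuts per branch has size $\exp(\Omega(\varepsilon^2n/\log^6n))/n$. For one hidden layer and $\varepsilon$ below a constant, this exponent is optimal up to logarithmic factors. With unlimited cuts and branching on the inputs, the bound remains stretched-exponential, and polynomial-size trees certify only radii $O(n^{-1/2}\log^4n)$. On the same networks, a single first-order semidefinite relaxation certifies a radius independent of $n$.

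The lower bounds follow from a deterministic theorem. It assumes that the first layer satisfies a restricted isometry condition and that a non-negligible fraction of its activation patterns is misclassified.

## 1 Introduction

The robustness of a BNN can be decided exactly by Mixed-Integer Linear Programming (MILP) or by Satisfiability Modulo Theories (SMT). Yang et al. (2025) proposed to use a first-order Semidefinite Programming (SDP) relaxation instead. In their experiments, MILP is very fast for small perturbations. As the radius grows, it times out on instances that the SDP still certifies. They attribute this in part to the weakness of the Linear Programming (LP) bounds inside the solver.

A weak root relaxation does not by itself make MILP slow. A solver can branch on linear combinations of neurons, tighten bounds, split the input region, and derive cuts from earlier cuts. The timeouts could therefore reflect only the heuristics of current software.

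We prove that, for the standard encoding and a large class of networks, no choice of these heuristics avoids the blow-up. The governing quantity is $\varepsilon^2n$. Once it exceeds a power of $\log n$, polynomial-size branch-and-cut proofs of robustness no longer exist.

### 1.1 Contribution

- We prove a lower bound for proofs in which each line depends arbitrarily on the neuron activations, but on only a few linear forms in the input (Theorem 3.1). Lines may be reused, and every sound inference from two lines is allowed. The first layer must satisfy a restricted isometry condition. The later layers enter only through the fraction of first-layer patterns that they misclassify.

- We apply this to random BNNs with a margin of order $n$ (Theorem 4.1). With polynomially many cuts per branch, a tree of size $S$ must satisfy $\log(Sn)=\Omega(\varepsilon^2n/\log^6n)$. For one hidden layer and $\varepsilon$ below a constant, $\log S=O(\varepsilon^2n+\log n)$ is attained. With unlimited cuts and input branching, $\log(Sn)=\Omega((\varepsilon^2n/\log^3n)^{1/5})$.

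- We show that the relaxation of Yang et al. (2025) certifies a constant radius on these networks at every fixed depth. This exceeds the radius of every polynomial-size branch-and-cut tree by a factor $\Omega(\sqrt n/\log^4n)$.

### 1.2 Related works

**BNN verification:** MILP encodings appear in Khalil et al. (2019) and Lazarus & Kochenderfer (2022), single-neuron strengthenings in Han & Gómez (2021), and an SMT method in Amir et al. (2021). The problem is NP-hard in the worst case (see Goyal & Dutta, 2026). This does not address instances that an SDP solves.

**Limits of linear relaxations:** Salman et al. (2019) identified a barrier for single-neuron relaxations of ReLU networks. Raghunathan et al. (2018) and Chiu et al. (2025) proved dimension-dependent gaps between linear and semidefinite bounds. These results compare fixed relaxations, whereas we bound a complete method.

**Lower bounds for branch-and-cut:** Monotone interpolation gives lower bounds for cutting planes (Pudlák, 1997), short disjunctions of inequalities (Krajíček, 1998) and split cuts (Dash, 2010). The closest result is that of Gläser & Pfetsch (2024) on branching with general disjunctions, also called Stabbing Planes (Beame et al., 2018). They obtain size $2^{n^{1/6-o(1)}}$ for clique-coloring programs, whose two sides are separated by an SDP, and size $2^{n^{\Omega(1)}}$ for random formulas with clauses of logarithmic length.

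Dadush & Tiwari (2020) prove a bound of $2^n/n$ for a specific compact mixed-integer program, with branching on integer variables and no cuts in the continuous ones. Dey et al. (2023) give further bounds for general branching. Our argument does not use interpolation. It treats cuts in the continuous variables and gives the dependence on the radius. The ideas it borrows are credited where they are used.

### 1.3 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\lambda_{J^c}$ is the restriction of $\lambda$ to the indices outside $J$. The support function of a set $K$ is $\sigma_K(v)=\sup_{u\in K}\langle u,v\rangle$.

The standard Gaussian measure is $\nu$, and $g$ denotes a standard Gaussian vector. The Gaussian width of a bounded set $V$ is $\operatorname{gw}(V)=\mathbb E\,\sigma_V(g)$. The letters $c,C$ denote positive constants that depend at most on the parameter $\Lambda$ of Definition 3.1.

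We use the following standard facts. For the first four, see Boucheron et al. (2013) and Vershynin (2018).

- **(F1)** If $G$ is $1$-Lipschitz, then $\mathbb P(G(g)\ge\mathbb EG(g)+a)\le e^{-a^2/2}$ for $a\ge0$.
- **(F2)** If $G$ is convex and $1$-Lipschitz and $s$ is uniform on $\{\pm1\}^m$, then $\mathbb P(G(s)\ge\mathbb EG(s)+a)\le e^{-a^2/8}$ for $a\ge0$.
- **(F3, Sudakov)** A bounded set $V$ can be split into at most $\exp(C\operatorname{gw}(V)^2/\rho^2)$ parts of diameter at most $\rho$.
- **(F4, Sudakov–Fernique)** An $M$-Lipschitz map multiplies Gaussian width by at most $M$.
- **(F5, Kirszbraun)** A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^N$ extends to $\mathbb R^n$ with the same Lipschitz constant.
- **(F6, Prékopa)** Marginals of log-concave functions are log-concave.

## 2 Main ingredients

### 2.1 Binary Neural Networks

A BNN with $L$ hidden layers maps an input $x_0\in\mathbb R^n$ to the activations
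$$x_l=\operatorname{sign}(z_l),\qquad z_l=W^{[l]}x_{l-1}+b^{[l]},\qquad l=1,\dots,L,$$
where $\operatorname{sign}(0)=1$. Bars denote the values at a reference input $\bar x_0$, and $u=x_0-\bar x_0$ is the perturbation. Given an affine function $f$ of $x_L$, such as a difference of two class scores, the task is to prove that $f>0$ whenever $\|u\|_\infty\le\varepsilon$.

The first layer has $m$ neurons with nonzero weight rows $w_1,\dots,w_m$. We set
$$N=n+m,\qquad \zeta=\max_j\frac{|\bar z_{1,j}|}{\|w_j\|}.$$

Every pattern $s\in\{\pm1\}^m$, attainable or not, determines $x_2,\dots,x_L$ when it is substituted for $x_1$. Let $\mathcal A$ be the set of patterns that lead to $f\le0$, and let $p=2^{-m}|\mathcal A|$. We assume $p>0$.

For any two classes, one of the two score differences has $p\ge1/2$. Thus every label, with at most one exception, has a target class for which $p\ge1/2$.

### 2.2 Problem formulation

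**The MILP encoding.** The variables are $u\in[-\varepsilon,\varepsilon]^n$ and the activations $x_{l,j}\in\{\pm1\}$. Each neuron contributes the big-$M$ constraints
$$z^-_{l,j}(1-x_{l,j})\le 2z_{l,j}\le z^+_{l,j}(1+x_{l,j}).\tag{1}$$
Here $[z^-_{l,j},z^+_{l,j}]$ contains the range of $z_{l,j}$ over the input box if $l=1$, and over the cube of the previous layer if $l\ge2$. One adds $f\le0$ and proves infeasibility, as in Yang et al. (2025). The LP relaxation replaces $\{\pm1\}$ by $[-1,1]$.

**The first-order SDP.** Let $\mathcal Q$ be the convex cone generated by the squares of affine functions and the polynomials
$$\pm(x_{l,j}^2-1),\qquad (x_{l,j}+1)z_{l,j},\qquad (x_{l,j}-1)z_{l,j},\qquad \varepsilon^2-u_i^2.\tag{2}$$
Put $\tau_{\rm SDP}=\sup\{\tau: f-\tau\in\mathcal Q\}$. A positive value certifies robustness. The tightened relaxation of Yang et al. (2025) includes all the constraints (2), so its value $\tau^1_{\rm tighter}$ is at least $\tau_{\rm SDP}$. By their Theorem 4.1, its sparse version has the same value.

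### 2.3 Branch-and-cut trees and refutations

An inequality is *input-free* if it does not involve $u$. A *Boolean disjunction* is a finite family of input-free polyhedra, called terms, that together contain all $\pm1$ activation vectors.

**Definition 2.1.** In a *branch-and-cut tree*, each node carries a system of linear inequalities. The root carries the LP relaxation, and the system at each leaf has no real solution. Each child adds one inequality to the system of its parent, by one of three operations.

- *Branch.* There are two children, whose new inequalities form a Boolean disjunction.
- *Cut.* There is one child. Its new inequality may involve all variables, and is valid on the intersection of the current system with each term of some Boolean disjunction.
- *Boolean deduction.* There is one child. Its new inequality is input-free and holds for all $\pm1$ vectors that satisfy the current input-free inequalities.

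The *size* is the number of nodes plus the total number of terms used by cuts. A tree *with input branching* may also branch on $G\le0$ versus $G>0$, for any affine function $G$ of all the variables.

Bound tightening is a cut with one term. Split cuts have two terms, and they include Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts. Coefficients are arbitrary real numbers.

We derive the lower bound in a more flexible system.

**Definition 2.2.** A *line of rank at most $r$* is a set $\mathcal C\subseteq\mathbb R^n\times\mathcal A$ together with a subspace $U(\mathcal C)\subseteq\mathbb R^n$ of dimension at most $r$. Membership of $(u,s)$ in $\mathcal C$ must depend only on $s$ and the orthogonal projection of $u$ onto $U(\mathcal C)$. The *axioms* are the rank-one lines
$$|u_i|\le\varepsilon\quad(i\le n),\qquad s_j\big(\bar z_{1,j}+\langle w_j,u\rangle\big)>0\quad(j\le m).$$
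A *refutation* is a sequence of lines ending with the empty set. Each line is an axiom or contains the intersection of at most two earlier lines, called its premises. The *size* is the number of lines, and the *depth* is the length of the longest chain of inferences.

**Remark 2.1.** A clause with any number of neuron phases and at most $r$ linear atoms in the input is a line of rank at most $r$, and a resolution step is an inference. So clause learning with such clauses is covered. The layers after the first cost nothing, since they are built into $\mathcal A$. Some limit on the rank is necessary: with $r=n$, one can simply intersect all the axioms.

## 3 A radius–size lower bound

Let $\Phi\in\mathbb R^{N\times n}$ have the unit rows $\phi_i=e_i$ for $i\le n$ and $\phi_{n+j}=w_j/\|w_j\|$ for $j\le m$. These are the directions of the axioms.

**Definition 3.1.** For an integer $k\ge1$ and $\Lambda\ge1$, the first layer is *$(k,\Lambda)$-incoherent* if $\|\Phi\|\le\Lambda$ and $\|\Phi^\top\lambda\|\ge\|\lambda\|/\Lambda$ for every $6k$-sparse $\lambda\in\mathbb R^N$.

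This is a restricted isometry condition in the sense of Candès & Tao (2005). It forces $6k\le n$. For such a layer, define
$$\mathcal E=\frac{k}{\log^2N}\Big(\frac{\varepsilon}{\varepsilon+\zeta}\Big)^2 .$$

**Theorem 3.1.** *Suppose the first layer is $(k,\Lambda)$-incoherent. Every refutation of size $S$, depth at most $B\ge1$ and rank at most $r\ge1$ satisfies*
$$\log(S/p)+r\log(BN)\ \ge\ \frac{c\,\mathcal E}{\log^3(BN)}.$$

*Sketch of proof.* For each $s\in\mathcal A$, LP duality turns the refutation into a martingale with at most two successors at each step. It starts at $0$ and ends at a signed axiom direction whose sign is correlated with $s$. After rounding, the martingales for all patterns share one small set of states.

We attach to each state a sparse summary of the axioms to be used later. Subtracting this summary leaves a process with small total drift. A convex potential from optimal transport then confines its increments, on average and at every dyadic time scale, to sets of small local Gaussian width. On these sets, a nonlinear extension of the correlation with $s$ is almost additive for most $s$. Telescoping over the scales shows that the correlation is small unless the state set is large. Appendices A.1–A.4 give the full proof. ∎

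**Corollary 3.2.** *Suppose the first layer is $(k,\Lambda)$-incoherent.*

1. *Every branch-and-cut tree of size $S$ with at most $H$ cuts on each root-to-leaf path satisfies $\log(SN/p)\ge c\,\mathcal E/\log^3(H+N)$. In particular, $\log(SN/p)\ge c\,\mathcal E^{1/4}$ with no restriction on $H$.*
2. *Every branch-and-cut tree of size $S$ with input branching satisfies $\log(SN/p)\ge c\,\mathcal E^{1/5}$.*

The proof is in Appendix A.5.

## 4 Comparison of branch-and-cut and SDP certificates

Fix $L\ge1$ and $\gamma\in(0,2]$, and let $n$ be odd. Take $W^{[1]},\dots,W^{[L]}$ independent and uniform in $\{\pm1\}^{n\times n}$, with zero biases. Fix $\bar x_0\in[-1,1]^n$ with $\|\bar x_0\|\ge\sqrt n/2$.

A *readout of margin $\gamma$* is a function $f=\langle w_{\rm out},x_L\rangle$ with $w_{\rm out}\in[-2,2]^n$ and $\langle w_{\rm out},\bar x_L\rangle\ge\gamma n$. It may be chosen after seeing the hidden weights. For example, the binary output rows $\pm\bar x_L$ give a readout of margin $2$.

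**Theorem 4.1.** *Let $\varepsilon_0=(\gamma/600)^{3^L/2}$. With probability tending to $1$ as $n\to\infty$, the following hold for all readouts of margin $\gamma$ and all $\varepsilon\in(0,\varepsilon_0]$.*

1. *The first-order relaxation certifies robustness: $\tau_{\rm SDP}\ge\gamma n/2$.*
2. *Every branch-and-cut tree of size $S$ with at most $H$ cuts per path satisfies*
$$\log(Sn)\ge\frac{c\,\varepsilon^2n}{\log^3n\,\log^3(H+n)}.$$
3. *Every branch-and-cut tree of size $S$, even with input branching and no limit on the cuts, satisfies $\log(Sn)\ge c\,(\varepsilon^2n/\log^3n)^{1/5}$.*
4. *If $L=1$, there is a tree with at most $n$ cuts and $\log S\le C(\gamma^{-3}\varepsilon^2n+\log n)$.*

*The constants $c,C$ are absolute. Items 2 and 3 hold for all $\varepsilon\le1$.*

The proof is in Appendix A.6. For one hidden layer and polynomially many cuts per path, items 2 and 4 determine the logarithm of the optimal tree size up to logarithmic factors.

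With no restriction on the cuts, items 3 and 4 place the largest radius that a polynomial-size tree certifies for $L=1$ between $\Omega(\sqrt{\log n/n})$ and $O(\log^4n/\sqrt n)$. The upper bound on this radius holds at every fixed depth.

## 5 Conclusion and Future Works

On random BNNs with a margin of order $n$, the growth of MILP verification cost with the radius cannot be removed by better branching rules or disjunctive cuts. There is a range of radii, of ratio nearly $\sqrt n$, in which one first-order SDP succeeds and no polynomial-size branch-and-cut tree exists. This supports the proposal of Yang et al. (2025) to use semidefinite bounds inside exact solvers.

Our results concern continuous inputs and the standard encoding. They do not cover quantized inputs, or extended formulations with new variables for the products $u_ix_{1,j}$. We have not checked incoherence for trained networks. It also remains open whether the exponent $\varepsilon^2n$ persists with input branching or with exponentially many cuts per path.

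## A Theoretical Discussion

In Appendices A.1–A.4, fix a refutation as in Theorem 3.1. Let $T=2^\ell$ satisfy $B\le T<2B$, and set
$$R=\zeta+2\varepsilon,\qquad \delta=\frac1{TN},\qquad D=C_0\big(\log(S/p)+r\log(BN)\big),$$
where $C_0$ is a large absolute constant. In particular, $D\ge1$ and $p\ge e^{-D}$. For $s\in\{\pm1\}^m$, define $t(s)=(0,Rs)\in\mathbb R^n\times\mathbb R^m$.

### A.1 From refutations to martingales

**Lemma A.1.** *For each $s\in\mathcal A$, there is a random walk of $T$ steps, with at most two possible moves at each step, and an adapted martingale $Y_0,\dots,Y_T$ with the following properties.*

- *$Y_0=0$, and each $Y_a$ lies in the unit ball of $U(\mathcal C)$ for some line $\mathcal C$.*
- *$Y_T=\Phi^\top Z$, where $Z\in\{\pm e_1,\dots,\pm e_N\}$ is determined by the walk and $\mathbb E\langle t(s),Z\rangle>\varepsilon$.*

*Proof.* Write $t=t(s)$. We assign a polyhedron $P(\mathcal C)\subseteq\mathbb R^n$ to each line. The axiom with direction $\phi_i$ receives the slab
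$$\{u:|\langle\phi_i,u\rangle-t_i|\le\varepsilon\}.$$
Every point of this slab satisfies the axiom. This is clear for $i\le n$. For $i=n+j$, it follows from
$$s_j(\bar z_{1,j}+\langle w_j,u\rangle)/\|w_j\|\ge-\zeta+R-\varepsilon>0.$$

A line $\mathcal C$ with premises $\mathcal C',\mathcal C''$ receives
$$P(\mathcal C)=\big(P(\mathcal C')\cap P(\mathcal C'')\big)+U(\mathcal C)^\perp,$$
where a missing premise counts as $\mathbb R^n$. By induction, $P(\mathcal C)\times\{s\}\subseteq\mathcal C$. Hence the last polyhedron is empty.

Consider the first line whose polyhedron is empty. Its two premises have nonempty disjoint polyhedra $P',P''$. So some $y$ satisfies $\sigma_{P'}(-y)+\sigma_{P''}(y)<0$. Start a tree at this line with label $0$, and give the two premises the labels $y$ and $-y$.

Suppose a node for the line $\mathcal C$ has a label $y$ with $\sigma_{P(\mathcal C)}(-y)$ finite. Then $y\in U(\mathcal C)$. If $\mathcal C$ is not an axiom, LP duality gives $y=y'+y''$ with
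$$\sigma_{P(\mathcal C)}(-y)=\sigma_{P(\mathcal C')\cap P(\mathcal C'')}(-y)=\sigma_{P(\mathcal C')}(-y')+\sigma_{P(\mathcal C'')}(-y'').$$
Attach the premises as children with labels $y'$ and $y''$. A missing premise has label $0$ and is omitted.

This produces a tree of depth at most $B$. A leaf for an axiom has a label $\alpha\phi_i$ and support value $-\alpha t_i+\varepsilon|\alpha|$. Summing over these leaves gives
$$\sum\alpha t_i>\varepsilon\sum|\alpha|.\tag{3}$$

Let the weight of a node be the sum of $|\alpha|$ over the axiom leaves below it. Nodes of weight zero have label zero, and we delete them. Walk down from the root, choosing each child with probability proportional to its weight, and wait at the final leaf until time $T$.

Let $Y_a$ be the label of the current node divided by its weight. Labels and weights are both additive, so $Y_a$ is a martingale of norm at most $1$. Set $Z=\operatorname{sign}(\alpha)e_i$ at the final leaf. Then (3) says that $\mathbb E\langle t,Z\rangle>\varepsilon$. ∎

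Now draw $s$ uniformly from $\mathcal A$ and run its walk. Let $\mathcal F_a$ be generated by $s$ and the first $a$ steps.

For each line, fix a $\delta$-net of the unit ball of $U(\mathcal C)$ with at most $(3/\delta)^r$ points. Let $\mathcal N$ be the union of these nets and $\{0\}$. For $a<T$, round $Y_a$ to a nearest point $y_a\in\mathcal N$, and put $y_T=Y_T$. Then
$$\big\|\mathbb E[y_b-y_a\mid\mathcal F_a]\big\|\le2\delta\qquad(a\le b).\tag{4}$$

Define the *state* $\xi_a=(a,y_a)$ for $a<T$, and $\xi_T=(T,Z)$. We regard $y$ as a function of the state, and consider only states of positive probability. The initial state is deterministic. The number of states is at most $T(S(3TN)^r+1)+2N\le e^D$.

### A.2 Sparse summaries and a convex potential

Let $I=[a,b]$ range over the $2T-1$ dyadic subintervals of $[0,T]$ of lengths $1,2,\dots,T$. Define
$$\mu(\xi,\xi')=\sum_{I=[a,b]}\mathbb P(\xi_a=\xi,\ \xi_b=\xi'),\qquad \mu(\xi)=\sum_{\xi'}\mu(\xi,\xi').$$
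For a function $G$ on states and a nonterminal state $\xi$, put $MG(\xi)=\sum_{\xi'}\mu(\xi,\xi')G(\xi')/\mu(\xi)$. The intervals of each length tile $[0,T]$, so
$$\sum_\xi\mu(\xi)\big(MG(\xi)-G(\xi)\big)=(\ell+1)\big(\mathbb EG(\xi_T)-G(\xi_0)\big).\tag{5}$$

We define a summary $h(\xi)\in\mathbb R^N$ backwards in time. The rule is a signed version of the frequent-items summary of Misra & Gries (1982), merged as in Agarwal et al. (2012).

At a terminal state, $h=Z$. Otherwise, let $\theta$ be the $(k+1)$-st largest absolute value of an entry of $Mh(\xi)$, and set
$$h_i(\xi)=\operatorname{sign}(Mh_i(\xi))\,\big(|Mh_i(\xi)|-\theta\big)_+ .$$
The support $J(\xi)$ of $h(\xi)$ has at most $k$ elements, and $\|h(\xi)\|_1\le1$. Define the residual
$$v(\xi)=y(\xi)-\Phi^\top h(\xi),$$
which vanishes at terminal states. The functions $h$, $J$ and $v$ depend on the law of the process, and not on the sampled pattern $s$.

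**Lemma A.2.** *We have*
$$\sum_{I=[a,b]}\mathbb E\,\|h(\xi_b)_{J(\xi_a)^c}\|_1\le\ell+1\tag{6}$$
*and*
$$(\ell+1)\|v(\xi_0)\|\ \le\ \Delta:=\sum_\xi\mu(\xi)\|Mv(\xi)-v(\xi)\|\ \le\ \frac{C(\ell+1)}{\sqrt k}.\tag{7}$$

*Proof.* Put $d=Mh-h$ and $q=\sum_i(M|h_i|-|h_i|)$. The $i$-th summand of $q$ is at least $|Mh_i|-|h_i|=|d_i|$. Therefore, at each nonterminal state,
$$\|d\|_1\le q,\qquad \sum_{i\notin J}M|h_i|\le q .$$
Equation (5) with $G=\|h\|_1$ gives $\sum_\xi\mu(\xi)q(\xi)\le\ell+1$. This proves (6).

All entries of $d$ have absolute value at most $\theta$, and at least $k$ of them attain it. Hence $\|d\|^2\le\theta\|d\|_1\le\|d\|_1^2/k$. Since $Mv-v=(My-y)-\Phi^\top d$, equation (4) yields
$$\Delta\le4T\delta+\Lambda(\ell+1)/\sqrt k\le C(\ell+1)/\sqrt k .$$
The first inequality in (7) follows from (5) with $G=v$. ∎

The next lemma combines the equal-mass partition of Aurenhammer et al. (1998) with a symmetrization argument of Milman & Pajor (2000).

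**Lemma A.3.** *Let $\mathcal P\subset\mathbb R^n$ be a nonempty set of at most $e^D$ points. There are a function $\pi:\mathcal P\to\mathbb R$, vectors $\bar g_v$, and compact symmetric convex sets $K_v$ such that, for all $v,v'\in\mathcal P$,*
$$\|\bar g_v\|\le\sqrt{2D},\qquad \nu(K_v)\ge e^{-3D},\qquad \max_{g\in K_v}\|g\|\le\sqrt n+3\sqrt D,$$
$$\sigma_{K_v}(v'-v)\le\sqrt2\,\big(\pi(v')-\pi(v)-\langle\bar g_v,v'-v\rangle\big).\tag{8}$$

*Proof.* Let $\beta=1/|\mathcal P|$, and consider the function
$$\pi\mapsto\mathbb E\max_{v}\big(\langle g,v\rangle-\pi(v)\big)+\beta\sum_v\pi(v).$$
It is convex and invariant under adding a constant to $\pi$. It is at least $\beta\sum_v\pi(v)-\min_v\pi(v)$, so it attains its minimum. It is differentiable because ties have probability zero. At a minimizer, each cell
$$\Omega_v=\{g:\langle g,v'-v\rangle\le\pi(v')-\pi(v)\text{ for all }v'\in\mathcal P\}$$
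therefore has Gaussian measure $\beta$.

Let $\bar g_v=\mathbb E[g\mid g\in\Omega_v]$. Jensen's inequality gives
$$e^{\|\bar g_v\|^2}\le\mathbb E\big[e^{\langle\bar g_v,g\rangle}\mid g\in\Omega_v\big]\le\beta^{-1}e^{\|\bar g_v\|^2/2},$$
so $\|\bar g_v\|^2\le2D$.

Define $\psi(x)=\nu\{g:(x+g)/\sqrt2\in\Omega_v,\ (x-g)/\sqrt2\in\Omega_v\}$. By (F6), $\psi$ is log-concave. By rotation invariance, $\beta^{-2}\psi\,d\nu$ is the law of $(g'+g'')/\sqrt2$, where $g',g''$ are independent Gaussian vectors conditioned on $\Omega_v$. Its mean is $\sqrt2\,\bar g_v$. Jensen's inequality and the nonnegativity of relative entropy give
$$\log\psi(\sqrt2\,\bar g_v)\ge\int(\log\psi)\,\beta^{-2}\psi\,d\nu\ge\log\beta^2\ge-2D .$$

Take
$$K_v=\{g:\ \bar g_v+g/\sqrt2\in\Omega_v,\ \ \bar g_v-g/\sqrt2\in\Omega_v,\ \ \|g\|\le\sqrt n+3\sqrt D\}.$$
By (F1), $\nu(K_v)\ge e^{-2D}-e^{-9D/2}\ge e^{-3D}$. Inequality (8) follows from the definition of $\Omega_v$. ∎

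Apply Lemma A.3 to the set of all residuals, and write $K_\xi=K_{v(\xi)}$. Inequality (8) at the point $0$ gives $\pi(0)-\pi(v(\xi_0))\le\sqrt{2D}\,\|v(\xi_0)\|$. Summing (8) against $\mu$ and using (5) and (7), we obtain
$$\sum_{I=[a,b]}\mathbb E\,\sigma_{K_{\xi_a}}\big(v(\xi_b)-v(\xi_a)\big)\le\sqrt2\Big((\ell+1)\big(\pi(0)-\pi(v(\xi_0))\big)+\sqrt{2D}\,\Delta\Big)\le4\sqrt D\,\Delta.\tag{9}$$

### A.3 An almost additive functional

By incoherence, the map $\Phi^\top\lambda\mapsto\lambda$ is well defined and $\Lambda$-Lipschitz on the images of $3k$-sparse vectors. By (F5), it extends to a $\Lambda$-Lipschitz map $\operatorname{dec}_0:\mathbb R^n\to\mathbb R^N$. Set
$$\operatorname{dec}(x)=\|x\|\operatorname{dec}_0(x/\|x\|),\qquad\operatorname{dec}(0)=0.$$
This map is positively homogeneous and $3\Lambda$-Lipschitz. It still satisfies $\operatorname{dec}(\Phi^\top\lambda)=\lambda$ for every $3k$-sparse $\lambda$.

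Let $|J|\le k$ and $\lambda\in\mathbb R^N$. Keep the entries of $\lambda$ in $J$ and the $k$ other entries of largest absolute value. The discarded entries have absolute value at most $\|\lambda_{J^c}\|_1/k$, so their Euclidean norm is at most $\|\lambda_{J^c}\|_1/\sqrt k$. Consequently,
$$\|\operatorname{dec}(\Phi^\top\lambda)-\lambda\|\le(3\Lambda^2+1)\|\lambda_{J^c}\|_1/\sqrt k.\tag{10}$$

Define the positively homogeneous functional
$$\Psi_s(\lambda)=\langle t(s),\operatorname{dec}(\Phi^\top\lambda)\rangle.$$
It depends only on $\Phi^\top\lambda$, and it equals $\langle t(s),\lambda\rangle$ on $3k$-sparse vectors. For each state $\xi$, define a norm on $\mathbb R^N$ by
$$|\lambda|_\xi=\sigma_{K_\xi}(\Phi^\top\lambda)+\sqrt{D/k}\,\|\lambda_{J(\xi)^c}\|_1+\delta\sqrt D\,\|\lambda\|.$$

**Lemma A.4.** *There is $Q\le CR\sqrt{\log(1/\delta)}$ with the following property. For all but an $e^{-2D}$ fraction of the patterns $s\in\mathcal A$, every state $\xi$ and all $\lambda,\lambda'\in\mathbb R^N$ satisfy*
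$$|\Psi_s(\lambda+\lambda')-\Psi_s(\lambda)-\Psi_s(\lambda')|\le Q\,(|\lambda|_\xi+|\lambda'|_\xi).\tag{11}$$
*For these $s$, every state $\xi$ and every finitely supported random vector $\lambda$ also satisfy*
$$|\Psi_s(\mathbb E\lambda)-\mathbb E\Psi_s(\lambda)|\le CQ\log N\cdot\mathbb E|\lambda|_\xi.\tag{12}$$

*Proof.* Fix $\xi$, and let $V=\{\Phi^\top\lambda:|\lambda|_\xi\le1\}$.

*(i) Partitioning $V$.* Since $\nu(K_\xi)\ge e^{-3D}$, (F1) applied to $-\operatorname{dist}(\cdot,K_\xi)$ gives $\mathbb E\operatorname{dist}(g,K_\xi)\le\sqrt{6D}$. For every vector $x$,
$$\langle g,x\rangle\le\sigma_{K_\xi}(x)+\operatorname{dist}(g,K_\xi)\|x\|.$$
Differences of points of $V$ have $\sigma_{K_\xi}\le2$. So, for $\rho\ge D^{-1/2}$, each nonempty $V'\subseteq V$ of diameter at most $\rho$ satisfies
$$\operatorname{gw}(V')\le2+\rho\sqrt{6D}\le5\rho\sqrt D.$$
By (F3), such a set splits into $e^{CD}$ parts of diameter at most $\rho/2$.

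The diameter of $V$ is at most $2\Lambda/(\delta\sqrt D)$. Repeated halving therefore partitions $V$ into at most $\exp(CD\log(1/\delta))$ parts. Each has diameter at most $D^{-1/2}$, and hence Gaussian width at most $5$.

*(ii) Bounding the defect.* The map
$$F(x,x')=\operatorname{dec}(x+x')-\operatorname{dec}(x)-\operatorname{dec}(x')$$
is $C$-Lipschitz. By (10), $\|F\|\le CD^{-1/2}$ on $V\times V$. For two parts $V',V''$, (F4) gives $\operatorname{gw}(F(V'\times V''))\le C$.

Let $s$ be uniform on the whole cube $\{\pm1\}^m$. The vector $t(s)$ is distributed as $R\sqrt{\pi/2}$ times the conditional expectation of $g\in\mathbb R^N$ given the signs of its last $m$ entries. (Here $\pi$ is the usual constant.) By Jensen's inequality, each of the two functions
$$s\mapsto\sup_{x\in V',\,x'\in V''}\pm\langle t(s),F(x,x')\rangle$$
has mean at most $CR$. Each is convex and $CRD^{-1/2}$-Lipschitz.

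Apply (F2) and take a union bound over all pairs of parts. With probability at least $1-e^{-4D}$, we get $|\langle t(s),F\rangle|\le CR\sqrt{\log(1/\delta)}$ on all of $V\times V$. Homogeneity gives (11) for this state.

There are at most $e^D$ states, and their norms do not depend on $s$. Since $p\ge e^{-D}$, the exceptional fraction of $\mathcal A$ is at most $e^{-2D}$.

*(iii) Averages.* Apply Carathéodory's theorem to $(\lambda,\Psi_s(\lambda),|\lambda|_\xi)\in\mathbb R^{N+2}$. Without changing the three expectations, we may assume that $\lambda$ takes at most $N+3$ values $\lambda^{(i)}$, with probabilities $\alpha_i$.

Add the vectors $\alpha_i\lambda^{(i)}$ along a balanced binary tree, as is usual for quasi-additive maps (Kalton, 1978). By (11) and the triangle inequality, each of the $\lceil\log_2(N+3)\rceil$ levels contributes an error of at most $Q\sum_i\alpha_i|\lambda^{(i)}|_\xi$. Positive homogeneity now gives (12). ∎

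### A.4 Proof of Theorem 3.1

For a dyadic interval $I=[a,b]$, define
$$\lambda_I=\mathbb E[h(\xi_b)\mid\mathcal F_a]-h(\xi_a),$$
$$\chi_I=\sigma_{K_{\xi_a}}\big(v(\xi_b)-v(\xi_a)\big)+\sqrt{D/k}\,\|h(\xi_b)_{J(\xi_a)^c}\|_1+10\delta\sqrt{ND}.$$
By (6), (7), (9) and the choice of $\delta$,
$$\sum_I\mathbb E\chi_I\le C(\ell+1)\sqrt{D/k}.\tag{13}$$

*(i) Norms of the increments.* We have $\|\lambda_I\|\le2$ and
$$\Phi^\top\lambda_I=\mathbb E[y_b-y_a\mid\mathcal F_a]-\mathbb E[v(\xi_b)-v(\xi_a)\mid\mathcal F_a].$$
By (4), every $\sigma_{K_\xi}$ is at most $2\delta(\sqrt n+3\sqrt D)\le8\delta\sqrt{ND}$ on the first term. Moreover, $h(\xi_a)$ vanishes outside $J(\xi_a)$. Convexity and symmetry therefore give
$$|\lambda_I|_{\xi_a}\le\mathbb E[\chi_I\mid\mathcal F_a].\tag{14}$$

Suppose $I$ has the halves $I'=[a,a']$ and $I''=[a',b]$. Write $v(\xi_b)-v(\xi_{a'})$ as the increment over $I$ minus the increment over $I'$. The same reasoning, still with the norm at $\xi_a$, gives
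$$|\lambda_{I''}|_{\xi_a}\le\mathbb E[\chi_I+\chi_{I'}\mid\mathcal F_{a'}].\tag{15}$$

*(ii) Telescoping over the scales.* By Lemma A.4, (13) and Markov's inequality, we can fix $s\in\mathcal A$ such that (11) and (12) hold and
$$\sum_I\mathbb E[\chi_I\mid s]\le C(\ell+1)\sqrt{D/k}.$$

The tower property gives $\lambda_I=\lambda_{I'}+\mathbb E[\lambda_{I''}\mid\mathcal F_a]$. Apply (11) and (12) at the state $\xi_a$, conditionally on $\mathcal F_a$. With (14) and (15), this gives
$$\big|\Psi_s(\lambda_I)-\Psi_s(\lambda_{I'})-\mathbb E[\Psi_s(\lambda_{I''})\mid\mathcal F_a]\big|\le CQ\log N\cdot\mathbb E[\chi_I+\chi_{I'}\mid\mathcal F_a].$$
Take expectations given $s$ and sum over all dyadic intervals of length at least $2$. The intermediate scales cancel, leaving
$$\Big|\sum_{a=0}^{T-1}\mathbb E\big[\Psi_s(\lambda_{[a,a+1]})\mid s\big]-\Psi_s(\lambda_{[0,T]})\Big|\le CQ\,(\ell+1)\sqrt{D/k}\,\log N.\tag{16}$$

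*(iii) The two extreme scales.* Given $\mathcal F_a$, the next state has at most two values. Thus $\lambda_{[a,a+1]}$ is $3k$-sparse, and $\Psi_s(\lambda_{[a,a+1]})=\langle t(s),\lambda_{[a,a+1]}\rangle$. The sum in (16) is therefore
$$\mathbb E[\langle t(s),Z\rangle\mid s]-\langle t(s),h(\xi_0)\rangle.$$

At the top scale, $\mathbb E[\Phi^\top Z\mid s]=Y_0=0$, so $\Phi^\top\lambda_{[0,T]}=\Phi^\top(-h(\xi_0))$. Since $h(\xi_0)$ is $k$-sparse,
$$\Psi_s(\lambda_{[0,T]})=-\langle t(s),h(\xi_0)\rangle.$$

The left side of (16) thus equals $\mathbb E[\langle t(s),Z\rangle\mid s]$, which exceeds $\varepsilon$ by Lemma A.1. Both $\ell+1$ and $\log(1/\delta)$ are at most $C\log(BN)$. Hence
$$\varepsilon\le C(\zeta+2\varepsilon)\,\log N\,\log^{3/2}(BN)\sqrt{D/k}.$$
Squaring and substituting the definition of $D$ proves the theorem. ∎

### A.5 Proof of Corollary 3.2

Identify $s\in\mathcal A$ with its full activation vector. Every linear inequality is then a line of rank at most one. The input-free inequalities at the root hold on all of $\mathbb R^n\times\mathcal A$.

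The other root inequalities, at most $2N$ in number, follow from the axioms. Indeed, the bound $|\langle w_j,u\rangle|\le\varepsilon\|w_j\|_1$ is obtained by adding one coordinate at a time. Together with the sign axiom, it implies (1) for that neuron. This takes $O(N^2)$ lines of rank at most one and depth $O(N)$.

We also use Farkas' lemma, in Motzkin's form when strict inequalities occur. It provides a nonnegative combination of inequalities that proves the infeasibility of a leaf, or the validity of a cut on one term.

*(i) Trees without input branching.* We may assume $\log S\le N$, since $\mathcal E\le N$. For a node $o$, let $\mathcal A_o\subseteq\mathcal A$ be the set of patterns that satisfy its input-free inequalities. For each cut made at $o$, we derive the line
$$s\in\mathcal A_o\ \Longrightarrow\ \text{the cut holds}.$$

Fix one term of the disjunction. Under the hypothesis that $s$ lies in $\mathcal A_o$ and in this term, all input-free inequalities in the Farkas combination hold automatically. Add the other inequalities, at most $2N+H$ of them, one at a time. Each partial sum under this hypothesis is a line of rank at most one. It follows from the preceding partial sum and one earlier line. Then merge the terms along a balanced binary tree. In the same way, derive the line $s\notin\mathcal A_o$ for each leaf $o$.

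The lines for the leaves and for the input-free cuts have rank zero, and their intersection is empty. Indeed, a pattern satisfying all of them could be followed from the root to a leaf while staying in $\mathcal A_o$, which contradicts the line of that leaf. Intersect these lines along a balanced binary tree.

The resulting refutation has rank at most one, size at most $(SN)^C$, and depth at most $C(H+N)^2$. Also, we may take $H\le S$. Theorem 3.1 gives both claims of item 1.

*(ii) Trees with input branching.* We process smaller subtrees first, as in Ben-Sasson & Wigderson (2001) and Gläser & Pfetsch (2024). At each branching, call one child with the fewest leaves *light*. Let $\Gamma_o$ be the conjunction of the branching inequalities of the light children on the path to $o$. It contains at most $\log_2S$ inequalities.

Traverse the tree depth first, visiting the light child first. We maintain two invariants.

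- On entering $o$, for each inequality of its system, the statement "$\Gamma_o$ implies this inequality" is a tautology or follows from one available line.
- On leaving $o$, the line $\neg\Gamma_o$ has been derived.

Entering a light child preserves the first invariant, because its new inequality is part of its hypothesis. The line obtained on leaving that child shows that $\Gamma_o$ implies the inequality of the other child. The other child has the same hypothesis as $o$, so leaving it yields $\neg\Gamma_o$.

Cuts and leaves are handled by partial sums as in (i). The hypothesis is now $\Gamma_o$, together with membership in the term, and we also add the input-free inequalities acquired along the path. For a Boolean deduction, we conjoin those input-free inequalities one at a time under the hypothesis $\Gamma_o$.

At the root, $\neg\Gamma_o$ is the empty line. The refutation has rank at most $\log_2S+1$, and its size and depth are at most $(SN)^C$. Theorem 3.1 gives $\log^5(SN/p)\ge c\,\mathcal E$. ∎

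### A.6 Proof of Theorem 4.1

*(i) Properties of the random weights.* The following hold with probability tending to $1$.

- **(P1)** $\|W^{[l]}\|\le3\sqrt n$ for all $l$. Indeed, $\|W^{[l]}\|/\sqrt n\to2$ in probability (Yin et al., 1988).
- **(P2)** For each $\theta$ in a fixed finite set of positive numbers, each layer has at most $2\theta n$ neurons with $|\bar z_{l,j}|\le\theta\sqrt n$.
- **(P3)** $\zeta\le2\sqrt{\log n}$, by Hoeffding's inequality and a union bound.
- **(P4)** The first layer is $(\lfloor c_0n\rfloor,4)$-incoherent for an absolute constant $c_0>0$.

For (P2), condition on the earlier layers. The entries of $\bar z_l$ are then independent Rademacher sums with coefficients bounded by $1$ and variance at least $n/4$. By the Berry–Esseen theorem, each lies in $[-\theta\sqrt n,\theta\sqrt n]$ with probability at most $1.6\,\theta+o(1)$. Hoeffding's inequality bounds their number.

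For (P4), write $W=W^{[1]}$ and $k=\lfloor c_0n\rfloor$. For fixed unit vectors $\alpha,\beta$, the Hoeffding and Bernstein inequalities give
$$\mathbb P\big(|\langle\beta,W\alpha\rangle|>\sqrt n/8\big)+\mathbb P\big(\big|\,\|W^\top\beta\|^2/n-1\big|>1/8\big)\le4e^{-cn}.$$
Take a union bound over supports of size $6k$ and over $1/4$-nets of their unit spheres. There are at most $\binom n{6k}^29^{12k}$ choices, which is less than $e^{cn/2}$ for small $c_0$.

Passing from the nets to the spheres loses a factor $2$. Thus all $6k$-sparse $\alpha,\beta$ satisfy
$$|\langle\beta,W\alpha\rangle|\le\tfrac14\sqrt n\,\|\alpha\|\|\beta\|,\qquad\|W^\top\beta\|^2\ge\tfrac34n\|\beta\|^2.$$
For a $6k$-sparse $\lambda=(\alpha,\beta)$, it follows that
$$\|\Phi^\top\lambda\|^2\ge\|\alpha\|^2+\tfrac34\|\beta\|^2-\tfrac12\|\alpha\|\|\beta\|\ge\tfrac12\|\lambda\|^2 .$$
Finally, (P1) gives $\|\Phi\|^2\le10$.

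*(ii) The lower bounds.* Since $n$ is odd and the biases vanish, no preactivation after the first layer is zero. So $f$ is an odd function of the first-layer pattern, and $p\ge1/2$. For $\varepsilon\le1$, (P3) and (P4) give $\mathcal E\ge c\,\varepsilon^2n/\log^3n$. Items 2 and 3 follow from Corollary 3.2.

*(iii) The SDP certificate.* Write $P\preceq P'$ if $P'-P\in\mathcal Q$, and put $d_l=x_l-\bar x_l$.

Consider one neuron, drop its indices, and let $\eta=z-\bar z$. The polynomial $dz=(x-\bar x)z$ is one of the generators (2). Modulo $x^2-1$, we have $d=-\bar xd^2/2$ and $4-d^2=(x+\bar x)^2$. Hence $d^2\preceq4$. If $\bar z\ne0$, we also have, modulo $x^2-1$,
$$\frac{4\eta^2}{\bar z^2}-d^2=\Big(d-\frac{2\eta}{|\bar z|}\Big)^2+\frac4{|\bar z|}\,dz,$$
so $d^2\preceq4\eta^2/\bar z^2$.

Define $\rho_0=\varepsilon_0^2$ and $\rho_l=44\rho_{l-1}^{1/3}$. We claim that $\|d_l\|^2\preceq\rho_ln$. For $l=0$, sum the input constraints.

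For $l\ge1$, take $\theta=\rho_{l-1}^{1/3}$. Use the first bound on $d^2$ when $|\bar z|\le\theta\sqrt n$, and the second otherwise. By (P1), $9n\|d_{l-1}\|^2-\|W^{[l]}d_{l-1}\|^2$ is a sum of squares of affine functions. Together with (P2), this gives
$$\|d_l\|^2\preceq8\theta n+\frac{4\|W^{[l]}d_{l-1}\|^2}{\theta^2n}\preceq\Big(8\theta+\frac{36\rho_{l-1}}{\theta^2}\Big)n=\rho_ln .$$

Now $\rho_L\le44^{3/2}\varepsilon_0^{2/3^L}\le\gamma/2$. The relation $d=-\bar xd^2/2$ and the bound $\|w_{\rm out}\|_\infty\le2$ give
$$f\succeq\gamma n-\|d_L\|^2\succeq\gamma n/2 .$$
This proves item 1.

*(iv) The matching tree.* Let $L=1$ and $\theta=\gamma/20$. Call neuron $j$ *firm* if $|\bar z_{1,j}|>\theta\sqrt n$, and let $\omega_j=(1-\bar x_{1,j}x_{1,j})/2$ be its flip variable. In the LP relaxation, $\omega_j\in[0,1]$.

If a firm neuron has $\omega_j=1$, then (1) forces $|\langle w_j,u\rangle|\ge\theta\sqrt n$. By (P1), $\|Wu\|^2\le9\varepsilon^2n^2$. So at any point of the LP relaxation, at most $q_0=9\varepsilon^2n/\theta^2$ firm neurons have $\omega_j=1$. Since $\varepsilon\le\varepsilon_0$, we have $q_0\le\theta n$.

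Put $q=\lceil q_0/\theta\rceil$. Partition the firm neurons into at most $\min(n,\,n/q+1)$ blocks, each of size at most $q$. For each block, add the cut stating that its flip variables sum to at most $q_0$. This cut is valid on each of the at most $2^q$ terms that fix the activations of the block, because terms with more than $q_0$ flips are infeasible.

By (P2), these cuts imply
$$\sum_j\omega_j\le(n/q+1)q_0+2\theta n\le4\theta n .$$
Hence $f\ge\gamma n-4\sum_j\omega_j\ge\gamma n/5$, which contradicts $f\le0$. The tree has at most $n$ cuts and size at most $n+1+n2^q$, where $q\le C\gamma^{-3}\varepsilon^2n+1$. This proves item 4. ∎
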